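# Minimum Width for Connected Loss Landscapes in $W^{1,p}$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum width for universal approximation tells us when accurate networks exist. It does not tell us whether they can be reached from one another without losing accuracy. We study this question for the $W^{1,p}$ loss and for networks with invertible hidden layers and free depth. At width $\ell$, the features of such a network form an embedding of $[0,1]^n$ into $\mathbb R^\ell$. We first show that if $\ell>n$ and $p<\min\{n,\lfloor \ell/2\rfloor\}$, then every sublevel set of the loss, for every target, is homotopy equivalent to the space of all embeddings. We then show that this threshold is sharp for every output dimension $m\ge2$. Consequently, for $m\ge2$ and $p\notin\{2,\dots,n\}$, the least width at which all sublevel sets are nonempty and connected is
$$\max\{\,n+1,\ m,\ 2\min(\lfloor p\rfloor,n)+2\,\}.$$
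This can be almost twice the width needed for approximation. For scalar outputs, we determine the corresponding width to within one.

## 1 Introduction

Sobolev losses, which penalize errors in both values and gradients, are used to train networks from derivative information (Czarnecki et al., 2017). A basic question about any loss is how narrow a deep network can be while still making it arbitrarily small. For $n$ inputs, $m$ outputs and the $L^p$ loss, the answer is $\max\{n,m,2\}$ for leaky-ReLU networks (Cai, 2023). For the uniform and $W^{1,\infty}$ losses, Hwang (2025a;b) reduced the question to approximation by projected embeddings. Further topological obstructions were found by Chu & Weinkove (2026) and Ren & Lim (2026).

The case of $W^{1,p}$ with finite $p$ was taken up by Anonymous (2026). They show that the minimum width is $m$ if $m>3n/2$ and $p\le m-n$, and they determine it for all $p$ when $m=2n-1$ and $n\ge3$. Their approximators avoid self-intersections by making long detours on small parts of the domain.

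These results decide whether the set of accurate networks is empty. Training also depends on the shape of this set, since a descent method cannot leave a component of a sublevel set. The known connectivity theorems for general targets and non-polynomial activations use widths that grow with the sample size or the accuracy (Freeman & Bruna, 2017; Nguyen, 2019; Venturi et al., 2019).

The detours suggest a question at fixed width. Two approximators of one target may have their detours in different places and knotted in different ways. *At what width can they always be deformed into each other while the Sobolev error stays small?*

**Table 1:** Widths for the $W^{1,p}$ loss. Here $k=\min\{\lfloor p\rfloor,n\}$.

| Sublevel sets are | Reference | Range | Least width |
|---|---|---|---|
| nonempty | Anonymous (2026) | $n\ge2$, $m>3n/2$, $p\le m-n$ | $m$ |
| nonempty | Anonymous (2026) | $n\ge3$, $m=2n-1$ | $2n-1$, $2n$ or $2n+1$ |
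| equivalent to the whole space | **Thms 3.1, 3.2** | $m\ge2$, non-integer $p<n$ | $\max\{n+1,m,2k+2\}$ |
| equivalent to the whole space | **Thm 3.2** | $p>n$ | none |
| nonempty and connected | **Cor 3.3** | $m\ge2$, $p\notin\{2,\dots,n\}$ | $\max\{n+1,m,2k+2\}$ |

### 1.1 Summary of results

Fix a width $\ell\ge\max\{n+1,m\}$ and put
$$p_*:=\min\{n,\lfloor\ell/2\rfloor\}.$$

**Theorem 3.1 (Informal).** If $p<p_*$, then requiring any prescribed accuracy does not change the homotopy type of the space of embeddings.

The same width therefore serves for points, paths, and families with any number $j$ of parameters. General position alone would require width $2n+j+1$ to remove self-intersections from such a family.

**Theorem 3.2 (Informal).** If $m\ge2$ and $p>p_*$, this conclusion fails. If also $\ell\le2n+1$, some sublevel set has a component on which the loss is bounded away from zero.

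For example, let $m=2$, $n\ge3$ and $n-1<p<n$. Width $n+2$ is universal, yet such components occur up to width $2n-1$. They all disappear at width $2n$.

The main content of both theorems lies in the range $p<n$, where the loss does not control point values. The region on which an approximator is inaccurate can then travel across the whole domain during a deformation. This has two effects.

- **It makes families flexible.** A family can be altered in one small region at a time, with each alteration hidden in a set of negligible cost.
- **It destroys the usual invariants.** No fixed pair of spheres remains under control along a path. Our lower bound instead uses the value that a local linking number takes on a majority of translates.

We use several earlier ideas. Collapsing Sobolev maps onto skeleta is standard from White (1988) and Bethuel (1991). Linking numbers of generic spheres, and half the dimension as a critical exponent, appear in work on Sobolev homeomorphisms (Hencl & Malý, 2010; Campbell et al., 2018). Anonymous (2026) also uses linked spheres. Varying a parameter one region at a time is in the spirit of Thurston's fragmentation (1974), and our radial maps regularize the cavitations of Ball (1982).

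## 2 Problem setup

### 2.1 Notation

Let $I=[0,1]^n$, $1\le p<\infty$ and $\ell\ge\max\{n,m\}$. We write $\|\cdot\|_J$ for the $W^{1,p}(J)$ norm and often denote composition by juxtaposition. The map $\pi:\mathbb R^\ell\to\mathbb R^m$ keeps the first $m$ coordinates.

Let $\mathcal E_\ell$ be the set of injective $C^1$ immersions $I\to\mathbb R^\ell$. It is an open subset of $C^1(I;\mathbb R^\ell)$ and carries that topology. Rescaling about the center of $I$ deforms it onto the injective linear maps. Hence it has two components if $\ell=n$, and is $(\ell-n-1)$-connected if $\ell>n$.

### 2.2 Sublevel sets and connection width

For $f\in W^{1,p}(I;\mathbb R^m)$ and $r>0$, define
$$\mathcal S_\ell(f,r):=\{e\in\mathcal E_\ell:\|\pi e-f\|_I<r\}.$$
The minimum width $w^{1,p}_{\min}(n,m)$ for leaky-ReLU-like networks is the least $\ell$ for which all these sets are nonempty (Anonymous, 2026, Proposition 2.2). We define the *connection width* $w^{1,p}_{\rm con}(n,m)$ as the least $\ell$ for which all of them are nonempty and connected.

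A *trap* is a component of some $\mathcal S_\ell(f,r)$ on which the loss has positive infimum. If $\ell\ge n+m$, the graphs $x\mapsto(g(x),x,0)$ show that the global infimum is zero. A trap is then a bad local valley in the sense of Nguyen (2019).

### 2.3 Relation to network parameters

Consider the activations $\sigma_\beta(s)=\beta s+(1-\beta)\log(1+e^s)$, with a trainable slope $\beta>0$ at each neuron. Note that $\sigma_1=\mathrm{id}$. A network of width $\ell>n$ with parameters $\Theta$ computes $\pi e_\Theta$, where
$$e_\Theta=A_LS_{L-1}A_{L-1}\cdots S_1A_1 .$$
The $A_i$ are affine maps into $\mathbb R^\ell$, and the $S_i$ are activation layers. We call $\Theta$ *nondegenerate* if $A_1$ is injective and the other $A_i$ have positive determinant. In that case $e_\Theta\in\mathcal E_\ell$.

**Proposition 2.1.** *Let $\ell>n$. Every component of $\mathcal S_\ell(f,r)$ contains a nondegenerate network. Two such networks lie in the same component if and only if, after enough identity layers are appended, they are joined by a continuous path of nondegenerate parameters with loss below $r$.*

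The proof is in Appendix C.

## 3 Main results

Theorems 3.1 and 3.2 assume $\ell\ge\max\{n+1,m\}$.

### 3.1 The case of $p<p_*$

**Theorem 3.1.** *Let $1\le p<p_*$.*

1. *For every $f$ and $r>0$, the inclusion $\mathcal S_\ell(f,r)\hookrightarrow\mathcal E_\ell$ is a homotopy equivalence.*
2. *For every compact $\mathcal K\subset W^{1,p}(I;\mathbb R^m)$ and $r>0$, there is a continuous map $f\mapsto e_f$ from $\mathcal K$ to $\mathcal E_\ell$ with $e_f\in\mathcal S_\ell(f,r)$.*

We prove this in Appendix A. It has the following consequences.

- Any two nondegenerate networks, after padding, are joined by a path whose loss exceeds the larger endpoint loss by an arbitrarily small amount. In particular, there are no traps.
- For the common choice $p=2$ and any $n\ge5$, this already holds at width $\max\{n+1,m\}$.
- Nonemptiness alone gives $w^{1,p}_{\min}\le\max\{n+1,m,2\lfloor p\rfloor+2\}$ for $p<n$, with no condition relating $m$ to $n$.

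### 3.2 The case of $p>p_*$

Let
$$k:=\min\{n,\max\{1,\lceil p\rceil-1\}\}.\tag{3.1}$$
This is the largest dimension, up to $n$, in which $W^{1,p}$ embeds into $C^0$. It equals $\min\{\lfloor p\rfloor,n\}$ unless $p\in\{2,\dots,n\}$.

**Theorem 3.2.**

1. *Some smooth target has a trap if $\ell\le2k$. The same holds for $\ell=2k+1$, provided that $m\ge2$ or $k=n$.*
2. *If $k=n$ and $\ell\ge2n+2$, some inclusion $\mathcal S_\ell(f,r)\hookrightarrow\mathcal E_\ell$ is not a homotopy equivalence.*

The proof is in Appendix B. For $m\ge2$, the two parts together show that Theorem 3.1(1) fails for every $p>p_*$.

### 3.3 The connection width

**Corollary 3.3.** *Put $W=\max\{n+1,m,2\min(\lfloor p\rfloor,n)+2\}$. For all $n,m,p$,*
$$\max\{n+1,m\}\le w^{1,p}_{\rm con}(n,m)\le W.$$
*If $p\notin\{2,\dots,n\}$, then $w^{1,p}_{\rm con}\ge W-1$. If in addition $m\ge2$ or $p>n$, then $w^{1,p}_{\rm con}=W$.*

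For $m=2n-1$ and $n\ge3$, the connection width is $2n-1$ for $p<n-1$ and $2n$ for $n-1<p<n$. These agree with the approximation widths of Anonymous (2026). For $p>n$ it is $2n+2$, which exceeds the approximation width and does not depend on parity.

## 4 Proof sketches

### 4.1 The case of $p<p_*$

The loss is convex on the space of all maps. It therefore suffices to follow a family of straight-line homotopies, approximately, by embeddings.

For a single homotopy, we divide the domain into small cubes separated by thin gaps. We collapse the gaps onto a complex of dimension $\lfloor p\rfloor$, and shrink each cube whenever a self-intersection approaches it. Both operations have small cost. The only possible collisions are then between points of the complex, and a generic path has none because $2\lfloor p\rfloor+1<\ell$. This argument also moves finitely many partly overlapping sheets at once.

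For a family with $j$ parameters, we arrange that every member agrees with one of finitely many sheets outside at most $j$ small balls. Since $p<n$, we can compress the preimages of these balls until their contents cost almost nothing. A single ambient isotopy then moves the entire family.

### 4.2 The case of $p>p_*$

We choose two spheres whose images clasp in two separate places. The spheres bound disjoint balls in the cube, so the two local linking numbers sum to zero.

We then translate the two places by independent random vectors. With high probability the resulting spheres are uniformly well approximated, and the two numbers still cancel. Independence forces each to have a majority value. This value is constant along paths of small loss, even though the set of good translates changes.

## 5 Conclusion

We found the exponent at which the $W^{1,p}$ loss begins to affect the topology of the space of narrow networks. This gives the exact connection width for $m\ge2$ and $p\notin\{2,\dots,n\}$. At the excluded integers, our bounds can differ by two when $m\ge2$. For scalar outputs and $k<n$, we do not know whether traps exist at width $2k+1$. Finally, our lower bounds concern paths through invertible layers, and we do not claim that the traps survive when weights may become singular.

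## References

Anonymous. Minimum width for universal approximation in $W^{1,p}$ spaces. Submission to ICLR 2027, 2026.

J. M. Ball. Discontinuous equilibrium solutions and cavitation in nonlinear elasticity. *Phil. Trans. R. Soc. A*, 306, 1982.

F. Bethuel. The approximation problem for Sobolev maps between two manifolds. *Acta Math.*, 167, 1991.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.

D. Campbell, S. Hencl, and V. Tengvall. Approximation of $W^{1,p}$ Sobolev homeomorphism by diffeomorphisms and the signs of the Jacobian. *Adv. Math.*, 331, 2018.

B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

W. Czarnecki, S. Osindero, M. Jaderberg, G. Swirszcz, and R. Pascanu. Sobolev training for neural networks. *NeurIPS*, 2017.

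C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

S. Hencl and J. Malý. Jacobians of Sobolev homeomorphisms. *Calc. Var. PDE*, 38, 2010.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. *NeurIPS*, 2025a.

G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. *NeurIPS*, 2025b.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

R. S. Palais. Homotopy theory of infinite dimensional manifolds. *Topology*, 5, 1966.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. *ICML*, 2026. arXiv:2606.31856.

W. Thurston. Foliations and groups of diffeomorphisms. *Bull. Amer. Math. Soc.*, 80, 1974.

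L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

B. White. Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. *Acta Math.*, 160, 1988.

## A Proof of Theorem 3.1

In this appendix $\ell>n$ and $p<p_*$, so that $p<n$ and $2\lfloor p\rfloor+1<\ell$. We prove the following stronger statement.

**Theorem A.1 (Approximate lifting).** *Let $T=[0,1]^j$. Let $F_{z,t}\in C^1(I;\mathbb R^\ell)$ depend continuously on $(z,t)\in T\times[0,1]$, with $F_{z,0}\in\mathcal E_\ell$. For every $\varepsilon>0$, there is a continuous family $E_{z,t}\in\mathcal E_\ell$ such that*
$$E_{z,0}=F_{z,0},\qquad \|E_{z,t}-F_{z,t}\|_I<\varepsilon\quad\text{for all }z,t.$$

### A.1 Standard facts

An *isotopy* is a family of smooth diffeomorphisms $H_t$ of a Euclidean space, continuous in $C^1_{\rm loc}$, with $H_0=\mathrm{id}$.

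**Composition.** Suppose that $v_i\to v$ in $W^{1,p}$, with values in a fixed compact set. Then $\Phi v_i\to\Phi v$ in $W^{1,p}$, uniformly for $\Phi$ in a compact family of $C^1$ maps. This follows from the chain rule and dominated convergence.

**General position.** We use the basic theory of semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9). Such a set has a finite partition into smooth submanifolds on which finitely many given semialgebraic maps are smooth. Semialgebraic maps do not raise dimension, and $\dim(\overline W\setminus W)<\dim W$.

Counting fiber dimensions gives the following principle. Suppose that a semialgebraic system imposes, for each $w\in W$, exactly $c$ independent affine conditions on a vector $P$. Then for almost every $P$, its solution set in $W$ has dimension at most $\dim W-c$. In particular, it is empty if $c>\dim W$.

**Secants.** For a compact semialgebraic set $Y$, let $\operatorname{Sec}Y$ be the closure of
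$$\{(y,y',(y-y')/|y-y'|):y,y'\in Y,\ y\ne y'\}.$$
Its dimension is at most $2\dim Y$, and its part with $y=y'$ has dimension less than $2\dim Y$. For a polynomial map $F_t(y)$, put
$$\Delta_t(y,y',u):=\int_0^1DF_t\big(y'+s(y-y')\big)u\,ds.$$
For $y\ne y'$, this equals $(F_t(y)-F_t(y'))/|y-y'|$. If $\Delta$ has no zero on $[0,1]\times\operatorname{Sec}Y$, then $F_t|_Y$ is bi-Lipschitz, uniformly in $t$. When $2\dim Y+1<\ell$, general position achieves this after adding almost any linear map to $F$.

### A.2 Smoothing a motion

Let $Z$ be a compact set that is a finite disjoint union of smooth submanifolds $Z_\nu$. We call $G_t:Z\to\mathbb R^d$ a *motion* if:

- $G$ is smooth on each $Z_\nu\times[0,1]$, and $\partial_tG$ is continuous;
- each $G_t$ is injective, and $G_t$, $G_t^{-1}$ and $\partial_tG_t$ are Lipschitz uniformly in $t$.

**Lemma A.2.** *Given a motion, finitely many $W^{1,p}$ maps $v$ from a box $J$ into $Z$, and $\varepsilon>0$, there is an isotopy $H_t$ of $\mathbb R^d$ with*
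$$|H_t-\mathrm{id}|\le\sup|\partial_tG|,\qquad \|H_tG_0v-G_tv\|_J<\varepsilon\quad\text{for all }t,v.$$

*Proof.* Define $V_t$ on $G_t(Z)$ by $V_tG_t=\partial_tG_t$. It is $L$-Lipschitz for some fixed $L$. Extend its $a$-th coordinate by
$$w\mapsto\min_{y\in Z}\big(\partial_tG^a_t(y)+L|w-G_t(y)|\big),$$
and project the resulting vector onto the ball of radius $\sup|\partial_tG|$. This gives a continuous, uniformly Lipschitz field $V_t$ on $\mathbb R^d$.

Choose compact sets $Z'_\nu\subset Z_\nu$. For small $\eta$, the $3\eta$-neighborhoods of the sets $G_t(Z'_\nu)$ are disjoint. On them, the nearest-point projections $P_{\nu,t}$ onto $G_t(Z_\nu)$ are smooth, with derivatives of operator norm at most $2$.

Choose smooth cutoffs $\chi_{\nu,t}$ with values in $[0,1]$, continuous in $t$, supported in these neighborhoods, equal to one on $G_t(Z'_\nu)$, and with gradient at most $C/\eta$. Let $V^\eta_t$ be the mollification of $V_t$ at scale $\eta$, and put
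$$W_t=V_t^\eta+\sum_\nu\chi_{\nu,t}\,(V_tP_{\nu,t}-V^\eta_t).$$
This field is smooth in space and bounded by $\sup|\partial_tG|$. Each bracket is $O(\eta)$ on the support of its cutoff. Hence $|W_t-V_t|\le C\eta$ and $|DW_t|\le C$, where $C$ is independent of $\eta$ and of $Z':=\bigcup Z'_\nu$.

Let $H_t$ be the flow of $W_t$. By uniqueness of trajectories, $H_tG_0-G_t$ vanishes on $Z'$. By Grönwall's inequality, it is $C$-Lipschitz and $O(\eta)$ on $Z$. The gradient of a Sobolev function vanishes almost everywhere on its zero set, so
$$\|H_tG_0v-G_tv\|_J^p\le C\eta^p+C\int_{\{v\notin Z'\}}|Dv|^p .$$
Let $Z'$ exhaust $Z$, and then take $\eta$ small. ∎

### A.3 Collapsing the gaps

Fix a cube $J$, an integer $M\ge3$, and a cubical grid of side $h\le1$. The *cells* $C_i$ are the grid cubes meeting $J$, and $J_h$ is their union. Divide each cell into $M^n$ small cubes. The *core* $Q_i$ is the union of those that do not touch $\partial C_i$.

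Let $X^d$ be the union of the cores and all $d$-dimensional faces of the small cubes, and put $X=X^{\lfloor p\rfloor}$. Constants in the next lemma do not depend on $M$ or $h$.

**Lemma A.3.** *There is a $W^{1,p}$ map $\rho:J_h\to X$ that sends each cell into itself, fixes the cores pointwise, and satisfies*
$$\int_{C_i\setminus Q_i}|D\rho|^p\le C|C_i|/M.$$
*It is a $W^{1,p}$ limit of endpoints $R_1$ of isotopies satisfying*
$$|R_t-\mathrm{id}|\le Ch,\qquad\int_{J_h}|DR_t-\mathrm{Id}|^p\le C/M .$$

*Proof.* Let $p<d\le n$. Identify each $d$-face not contained in a core with $[-1,1]^d$, and set $P^d(x)=x/|x|_\infty$ there. Let $P^d$ be the identity on the rest of $X^d$. Define $\rho^n=\mathrm{id}$, $\rho^{d-1}=P^d\rho^d$ and $\rho=\rho^{\lfloor p\rfloor}$.

Rescale a small cube $c$ to unit size. Polar coordinates on the successively collapsed faces, whose dimensions exceed $p$, give
$$\|u\rho^d\|_c^p\le C\sum_\sigma\|u\|^p_\sigma,\tag{A.1}$$
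where $\sigma$ runs over the faces of $c$ in $X^d$. We use this for bounded $u$ that are locally Lipschitz away from the centers of the $d$-faces. Then $u\rho^d$ is locally Lipschitz off a polyhedron of codimension at least two, so it belongs to $W^{1,p}$ whenever the right side is finite. Since $|DP^d|\le C/|x|_\infty$ and $|C_i\setminus Q_i|\le C|C_i|/M$, the first assertion follows.

Let $\phi_\eta$ be the piecewise linear function through $(0,0)$, $(\eta,1-\eta)$ and $(1,1)$. Define $P^d_\eta$ like $P^d$, but using $\phi_\eta(|x|_\infty)x/|x|_\infty$. Then $G_t=(1-t)\mathrm{id}+tP^d_\eta$ is a motion of $X^d$, and $|DG_t|\le C/|x|_\infty$ on the affected faces. By (A.1) and dominated convergence,
$$\int_{J_h}|D(G_t\rho^d)-\mathrm{Id}|^p\le C/M,\qquad P^d_\eta\rho^d\to\rho^{d-1}\ \text{ in }W^{1,p}\text{ as }\eta\to0.$$

Suppose that $\rho^d$ is a limit of endpoints $R_1$ as in the statement. Take $\eta$ small, apply Lemma A.2 to $G$ and $v=\rho^d$, and then take $R_1$ close to $\rho^d$. Continuing the isotopy by $H_tR_1$ proves the same assertion for $\rho^{d-1}$. Descending induction on $d$ completes the proof. ∎

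### A.4 Moving finitely many sheets

A *sheet* is a map $\gamma(x)=(x,\zeta(x))$, where $\zeta:\mathbb R^n\to\mathbb R^j$ is $C^1$ and semialgebraic. Different sheets may agree on open sets.

**Lemma A.4.** *Let $\gamma_\alpha$ be finitely many sheets, $J$ a cube, and $F:\mathbb R^{n+j}\times[0,1]\to\mathbb R^\ell$ a polynomial. After adding an arbitrarily small cubic polynomial to $F$, the following holds. For every $\varepsilon>0$, there are isotopies $R_t$ of $\mathbb R^n$ and $H_t$ of $\mathbb R^\ell$ such that, for all $t$ and $\alpha$,*
$$|R_t-\mathrm{id}|<\varepsilon,\qquad\|R_t-\mathrm{id}\|_J<\varepsilon,\qquad\|H_tF_0\gamma_\alpha R_1-F_t\gamma_\alpha\|_J<\varepsilon .$$

*Proof.* **Step 1: shrinking maps.** Choose a cube $J'$ containing every $J_h$, and put $\Gamma=\bigcup_\alpha\gamma_\alpha(J')$. Let $N$ be a closed null set that contains the boundaries of all sets $\{\gamma_\alpha=\gamma_\beta\}$ and off which every sheet is smooth.

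For each $M$ and each $h\in\{1,\frac12,\frac13,\dots\}$, fix a grid whose cell centers $x_i$ avoid $N$. Identifying each cell with $[-1,1]^n$, define
$$\xi_\delta(x)=\max\Big\{\delta|x|_\infty,\ 1-\tfrac M2(1-|x|_\infty)\Big\}\frac{x}{|x|_\infty},\qquad0\le\delta<1,$$
with $\xi_\delta(0)=0$. These maps are $CM$-Lipschitz and fix the cell boundaries. They are bi-Lipschitz for $\delta>0$, and $\xi_\delta(x)=\xi_0(x)$ unless $\xi_\delta(x)$ is within $O(\delta)$ of a center. Since $\xi_0$ collapses each core to a point, the set
$$Y:=\bigcup_\alpha\gamma_\alpha\xi_0(X)$$
has dimension at most $\lfloor p\rfloor$.

**Step 2: general position.** Let $\mathcal B\subset J'\times[0,1]$ consist of the pairs $(x,t)$ such that either $x\in N$, or $\Delta_t$ vanishes at some $(\gamma_\alpha(x),y',u)\in\operatorname{Sec}\Gamma$. This set is compact. We claim that almost every cubic perturbation in $y$ achieves the following, for all of the countably many grids.

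- (a) $F_t|_Y$ is bi-Lipschitz, uniformly in $t$.
- (b) $F_t\gamma_\alpha$ is an immersion at every center $x_i$, for every $t$.
- (c) Every time slice of $\mathcal B$ is a null set.

Property (a) follows from $2\lfloor p\rfloor+1<\ell$. For (b), a time and a unit tangent vector range over a set of dimension $n<\ell$.

For (c), the zeros of $\Delta$ with $y=y'$ form a set of dimension at most $2n-\ell<n$. To treat $y\ne y'$, consider a time together with two different unordered double pairs of $F_t|_\Gamma$. Cubics interpolate arbitrary values at four points, so this imposes $2\ell$ independent conditions. Such configurations therefore have dimension at most $4n+1-2\ell<2n$. If the double pairs at one time had dimension at least $n$, these configurations would have dimension at least $2n$. This proves (c).

**Step 3: shrinking the endangered cells.** Choose smooth functions $s_i:[0,1]\to[0,1]$ such that
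$$s_i(t)=\begin{cases}0&\text{if }C_i\times[t-h,t+h]\text{ meets }\mathcal B,\\1&\text{if }C_i\times[t-2h,t+2h]\text{ misses }\mathcal B.\end{cases}$$
Let $\beta(h)$ be the supremum over $t$ of the total volume of the cells with $s_i(t)\ne1$. Then $\beta(h)\to0$. Indeed, if $h\to0$ and $t\to t_0$, compactness of $\mathcal B$ forces these cells into any given neighborhood of its null slice at $t_0$.

On $C_i$, put $\psi_t=s_i(t)\,\mathrm{id}+(1-s_i(t))\xi_\delta$. Lemma A.3 gives, uniformly in $t$ and $\delta$,
$$|\psi_t\rho-\mathrm{id}|\le Ch,\qquad\int_{J_h}|D(\psi_t\rho)-\mathrm{Id}|^p\le C/M+CM^p\beta(h).\tag{A.2}$$
Fix $M$ large and then $h$ small, so that these bounds are as small as needed. In particular, we arrange that
$$\|F_t\gamma_\alpha\psi_t\rho-F_t\gamma_\alpha\|_J<\varepsilon/3.\tag{A.3}$$

**Step 4: absence of collisions.** We show that, for small $\delta>0$, the map $F_t$ is uniformly bi-Lipschitz on
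$$Z_t:=\bigcup_\alpha\gamma_\alpha\psi_t(X).$$
Take $y,y'\in Z_t$. Suppose that one of them lies over a cell with $s_i(t)>0$. The compact set $C_i\times\operatorname{supp}s_i$ misses $\mathcal B$, so $|\Delta_t|$ is bounded below on these pairs. If both points lie in $Y$, use (a).

In the remaining case, one point, say $y$, is within $O(\delta)$ of some $y_0=\gamma_\alpha(x_i)\in Y$, and $y'$ is within $O(\delta)$ of $Y$. Since $x_i\notin N$, the set $\Gamma$ is a single sheet near $y_0$. By (b), $F_t$ is uniformly bi-Lipschitz on $\Gamma\cap B(y_0,\delta_0)$ for some $\delta_0$ independent of $\delta$. This handles $|y'-y_0|<\delta_0$. Otherwise, (a) gives
$$|F_t(y)-F_t(y')|\ge c\delta_0-C\delta,$$
which is positive for small $\delta$. Fix such a $\delta$.

**Step 5: the isotopies.** Define $G_t:Z_0\to\mathbb R^\ell$ by
$$G_t(\gamma_\alpha\psi_0(x))=F_t\gamma_\alpha\psi_t(x).$$
Over a cell meeting $N$, we have $s_i\equiv0$ and hence $G_t=F_t$. Near any other cell, the sheets are smooth and any two either coincide or are disjoint. Moreover, $\psi_t$ fixes all cell boundaries.

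It follows that $\gamma_\alpha\psi_0(x)\mapsto\gamma_\alpha\psi_t(x)$ is well defined and uniformly bi-Lipschitz, with Lipschitz time derivative. Stratify $Z_0$ compatibly with the cells and sheets, so that the semialgebraic maps $\psi_0^{-1}$ and $\xi_\delta\psi_0^{-1}$ of the first $n$ coordinates are smooth on each stratum. By Step 4, $G$ is a motion. Lemma A.2 gives $H_t$ with
$$\|H_tF_0\gamma_\alpha\psi_0\rho-F_t\gamma_\alpha\psi_t\rho\|_J<\varepsilon/3.\tag{A.4}$$

Finally, repeat the continuation step of Lemma A.3 with the motion $(1-t)\mathrm{id}+t\psi_0$, which also satisfies (A.2). This gives isotopies $R_t$ satisfying the first two required bounds, with $R_1$ arbitrarily close to $\psi_0\rho$. Since $H$ is already fixed, we can choose $R_1$ so that replacing $\psi_0\rho$ by $R_1$ in (A.4) costs less than $\varepsilon/3$. Together with (A.3), this proves the third bound. ∎

### A.5 Hiding a ball

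For an orientation-preserving diffeomorphism $\kappa$ of $\mathbb R^n$, put
$$\omega_\kappa:=\frac{\max\{1,\|D\kappa\|_{\rm op}\}^p}{\det D\kappa}.$$
This quantity is submultiplicative under composition. A change of variables gives
$$\|u\kappa\|_I^p\le\int_{\kappa(I)}\big(|u|^p+|Du|^p\big)\,\omega_\kappa\circ\kappa^{-1}.\tag{A.5}$$

**Lemma A.5.** *There is $C_0=C_0(n,p)\ge1$ with the following property. For every ball $B$ and $0<\eta<1$, there is a radial isotopy $\kappa_s$ supported in $2B$ such that $\omega_{\kappa_s}\le C_0$ everywhere and $\omega_{\kappa_1}=\eta$ on $\kappa_1^{-1}(B)$.*

*Proof.* By scaling, let $B$ be the unit ball. Take a smooth nonincreasing $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Define
$$b_s=1-s(1-\eta)\chi,\qquad\kappa_s^{-1}(y)=b_s(|y|)^{1/(n-p)}\,y.$$
With $\mu=b_s^{1/(n-p)}$, the tangential singular values of $D\kappa_s^{-1}$ equal $\mu\le1$, and the radial one is $\mu+|y|\mu'\ge\mu$. Therefore
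$$\omega_{\kappa_s}(\kappa_s^{-1}y)=\mu^{n-1-p}(\mu+|y|\mu')=b_s+\frac{|y|\,b_s'}{n-p}.$$
Both assertions follow. ∎

### A.6 Proof of Theorem A.1

We may assume $j\ge1$. Any homotopy in $\mathcal E_\ell$ that stays $W^{1,p}$-close to $F_{z,0}$ can be inserted in a short initial time interval. Since $\mathcal E_\ell$ is open, we may therefore assume that $F_{z,t}(x)=F_t(x,z)$ is a polynomial. By compactness, all $F_0(\cdot,z)$ embed a common cube $J$ containing $I$ in its interior.

**Reduction to finitely many sheets.** Fix a small $r>0$, less than the distance from $I$ to $\partial J$. For $a=1,\dots,j$, put $r_a=10^{-a}r$. Using products of quadratic B-splines, choose $C^1$ semialgebraic functions $\chi_{a,1},\dots,\chi_{a,n_a}$ that sum to one on $J$. We require $\chi_{a,c}$ to be supported in $\frac12B_{a,c}$, where $B_{a,c}$ is a ball of radius $r_a$.

For a large integer $K$, divide $[0,1]$ into $Kn_a$ equal *slots*, labeled cyclically by $c=1,\dots,n_a$. Let $q_{a,c}$ start at zero, increase linearly by $1/K$ in the middle third of each slot labeled $c$, and be constant elsewhere. Then $|q_{a,c}(s)-s|\le1/K$. Define
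$$\gamma_z(x)=(x,\zeta_z(x)),\qquad\zeta_z(x)_a=\sum_c\chi_{a,c}(x)\,q_{a,c}(z_a).$$
As $K\to\infty$, we have $F_t\gamma_z\to F_{z,t}$ in $C^1(J)$, uniformly in $z$ and $t$. Fix $K$ large.

Let $z^*$ be obtained by rounding each $z_a$ to a nearest slot endpoint. There are finitely many sheets $\gamma_{z^*}$. Write $B_a$ for the ball belonging to the slot of $z_a$, and call $a$ *active* if $z_a$ lies in the middle third of that slot. Then
$$\gamma_z=\gamma_{z^*}\quad\text{outside }\bigcup_{a\text{ active}}\tfrac12B_a.\tag{A.6}$$
Apply Lemma A.4 to these sheets, with a small tolerance $\varepsilon'<r_j/4$. Take the perturbation of $F$ so small that each $F_0\gamma_z$ still embeds $J$.

**Hiding the active balls.** Let $\kappa^a$ be the isotopy of Lemma A.5 for $B_a$. Let $\tau_a(z_a)$ rise from $0$ to $1$ in the first third of each slot, equal $1$ in the middle third, and return to $0$ in the last third. Put
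$$\kappa_{z,s}=\kappa^j_{s\tau_j(z_j)}\circ\cdots\circ\kappa^1_{s\tau_1(z_1)}.$$
This family is continuous, because each factor is the identity when its ball changes. It satisfies $\omega_{\kappa_{z,s}}\le C_0^j$ and is supported in a set of measure $O(r^n)$. Hence, for every $C^1$ map $v$,
$$\|v\kappa_{z,s}-v\|_I\le Cr^{n/p}\|v\|_{C^1(J)},\tag{A.7}$$
with $C$ independent of $r$, $K$ and $\eta$.

Put $O_z=\bigcup_{a\text{ active}}\frac34B_a$. The factors applied after $\kappa^a$ move points by at most $\sum_{b>a}2r_b<r_a/4$. Thus a point that ends in $\frac34B_a$ was in $B_a$ just after $\kappa^a$ was applied. It follows that
$$\omega_{\kappa_{z,1}}\le C_0^j\eta\quad\text{on }\kappa_{z,1}^{-1}(O_z).\tag{A.8}$$

**The homotopy.** Concatenate the following four families:

1. the segment from $F_{z,0}$ to $F_0\gamma_z$;
2. $F_0\gamma_zR_s$, for $0\le s\le1$;
3. $F_0\gamma_zR_1\kappa_{z,s}$, for $0\le s\le1$;
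4. $H_tF_0\gamma_zR_1\kappa_{z,1}$, for $0\le t\le1$.

The first is $C^1$-small, and the source maps in the others send $I$ into $J$. Hence all four lie in $\mathcal E_\ell$. The second stays close to $F_0\gamma_z$ in $W^{1,p}(J)$ when $\varepsilon'$ is small. By (A.5) and (A.7), the third then stays close to it in $W^{1,p}(I)$.

For the fourth, put $u=H_tF_0\gamma_zR_1-F_t\gamma_{z^*}$. By (A.6) and $|R_1-\mathrm{id}|<r_j/4$, this agrees outside $O_z$ with an error term of Lemma A.4. On all of $J$, we have $|u|^p+|Du|^p\le\Lambda$ for some $\Lambda$ independent of $z$, $t$ and $\eta$. Equations (A.5) and (A.8) give
$$\|u\kappa_{z,1}\|_I^p\le C_0^j\big((\varepsilon')^p+\eta\Lambda|J|\big).$$
Finally, $F_t\gamma_{z^*}\kappa_{z,1}$ is close to $F_{z,t}$, by (A.7) and the choice of $K$.

Choosing $r$, $K$, the perturbation, $\varepsilon'$ and $\eta$ in this order makes all errors arbitrarily small. Running the first three families in a short initial time interval completes the proof. ∎

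### A.7 Proof of Theorem 3.1

Let $z\mapsto e_z$ be a map of pairs $(T,\partial T)\to(\mathcal E_\ell,\mathcal S_\ell(f,r))$, with $j\ge0$. Choose a smooth $g$ with $\|g-f\|_I<r$, and put
$$F_{z,t}=(1-t)e_z+t(g,0).$$
By convexity and compactness, the loss is at most some $r'<r$ on $(\partial T\times[0,1])\cup(T\times\{1\})$. Theorem A.1 with $\varepsilon=r-r'$ deforms $e_z$, as a map of pairs, into $\mathcal S_\ell(f,r)$. The inclusion is therefore a weak homotopy equivalence. Between open subsets of Banach spaces, such a map is a homotopy equivalence (Palais, 1966).

For part 2, a partition of unity on $\mathcal K$ gives smooth $g_1,\dots,g_j$ and a continuous $z:\mathcal K\to T$ with $\|\sum_az_a(f)g_a-f\|_I<r/2$. Apply Theorem A.1, with $\varepsilon=r/2$, to the segments from one fixed embedding to $(\sum_az_ag_a,0)$. Then set $e_f=E_{z(f),1}$. ∎

## B Proof of Theorem 3.2

Throughout, $k$ is given by (3.1) and $\mathbf u=(1,0,\dots,0)$. We call the first coordinate the *height*.

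### B.1 A majority invariant

Let $A,B\subset\operatorname{int}I$ be disjoint compact oriented submanifolds, possibly with boundary, with $\dim A+\dim B=\ell-1$. For $e\in\mathcal E_\ell$, put
$$G_e(x,y)=\frac{e(x)-e(y)}{|e(x)-e(y)|}.$$
A *crossing* is a pair with $G_e(x,y)=\mathbf u$. If none lies on $\partial(A\times B)$, let $\lambda(e;A,B)$ be the degree of $G_e|_{A\times B}$ at $\mathbf u$. It is unchanged by deformations that create no boundary crossing.

Let $\theta$ be uniformly distributed in a small fixed ball about $0\in\mathbb R^n$. We write $\lambda(e)=v$ if
$$\mathbb P\big[\lambda(e;A+\theta,B+\theta)\text{ is defined and equals }v\big]>\tfrac12.$$
At most one $v$ has this property. The event is open in $(e,\theta)$, so Fatou's lemma shows that $\{e:\lambda(e)=v\}$ is open. Thus $\lambda$ is locally constant wherever it is defined.

We also need a slicing estimate. Let $\Sigma$ be a compact manifold of dimension at most $k$. Let $\phi:\Sigma\to I$ be a random smooth map with uniformly bounded derivative, such that the points $\phi(x)$ have uniformly bounded densities. The Sobolev embedding on $\Sigma$ and Fubini's theorem give
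$$\mathbb E\sup_\Sigma|v\phi|^p\le C\|v\|_I^p\qquad(v\in C^1).\tag{B.1}$$

### B.2 Three configurations

Fix a smooth nondecreasing function $s$ with $s^{-1}(0)=[-2,2]$. In each case below, we choose $A,B$ of dimensions at most $k$ and a smooth embedding $e^*$ such that
$$e^*_1\le1\text{ on }A,\qquad e_1^*\ge0\text{ on }B,\qquad\lambda(e^*;A,B)=\pm1.\tag{B.2}$$
We put $g=(s(e_1^*),e_2^*,0,\dots,0)$ in Case 1, and $g=(s(e_1^*),0,\dots,0)$ otherwise. Taking the ball for $\theta$ small enough, we prove in each case that
$$\lambda\text{ is defined throughout }\mathcal S_\ell(\pi g,3r)\text{ for some }r>0.\tag{B.3}$$

To construct $e^*$, we use isotopy extension and the disk theorem (Hirsch, 1976, Chapter 8). The latter says that any two smooth embeddings into $\mathbb R^\ell$, $\ell\ge2$, of a disjoint union of two disks of positive codimension differ by an ambient diffeomorphism. Below, $\theta'$ is an independent copy of $\theta$.

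**Case 1: $k<n$, $m\ge2$ and $\ell\le2k+1$.** Write $\ell-1=a+b$ with $1\le a,b\le k$. In $\mathbb R^{a+1}\times\mathbb R^b$, take
$$L_1=S^a\times\{0\},\qquad L_2=\big\{\big((8(1-\tau^2),\tau/2,0,\dots,0),w\big):\tau^2+|w|^2=1\big\}.$$
The sphere $L_2$ meets $\{w=0\}$ only inside the unit ball. We can therefore dilate $L_1$ to a large radius and translate it along $\mathbb R^b$ without meeting $L_2$. Hence the two spheres bound disjoint smooth disks. Since $a+1,b+1\le n$, there is an embedding $e^*$ taking round spheres $\Sigma_1,\Sigma_2$, lying in disjoint open balls of $I$, onto $L_1,L_2$.

Let $A_\pm\subset\Sigma_1$ and $B_\pm\subset\Sigma_2$ be the caps where $\pm e^*_2\ge1/4$. Put $A=A_+$ and $B=B_+$. There is exactly one crossing in $A\times B$, with image points $(\sqrt3/2,1/2,0,\dots,0)$ and $(0,1/2,0,\dots,0)$. The two tangent spaces and $\mathbf u$ span $\mathbb R^\ell$, so (B.2) holds.

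Suppose that $(x,y)\in\Sigma_1\times\Sigma_2$ and $g(x)-g(y)\in[0,\infty)\mathbf u$. Then $e_1^*(y)\le2$, so $|e^*_2(y)|\ge\sqrt3/4$, and also $e^*_2(x)=e^*_2(y)$. Thus $(x,y)$ lies in the interior of
$$U=(A_+\times B_+)\cup(A_-\times B_-).$$
By compactness, $g(x)-g(y)$ stays a positive distance from this ray outside $\operatorname{int}U$.

Choose a smooth $\chi:\Sigma_1\cup\Sigma_2\to[0,1]$ equal to one on $A_+\cup B_+$ and zero on $A_-\cup B_-$. Set
$$\phi(x)=x+\chi(x)\theta+(1-\chi(x))\theta'.$$
One of the two coefficients is at least $1/2$, so (B.1) applies. If $\|\pi e-\pi g\|_I$ is small, then with probability greater than $1/2$, all crossings of $e\phi$ lie in $\operatorname{int}U$. Here we use $m\ge2$.

The degree of $G_e(\phi(x),\phi(y))$ on $\Sigma_1\times\Sigma_2$ is zero, because the two perturbed spheres contract in disjoint balls of $I$. Additivity of degree gives
$$\mathbb P\big[\lambda(e;A_++\theta,B_++\theta)=-\lambda(e;A_-+\theta',B_-+\theta')\big]>\tfrac12.$$
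By Fubini's theorem, the same inequality holds for some fixed $\theta'$. The right side of the equation is then a constant, which proves (B.3).

**Case 2: $k<n$ and $\ell\le2k$.** Put $a=k$ and $b=\ell-1-k$, so that $1\le b\le k-1$. In $\mathbb R\times\mathbb R^a\times\mathbb R^b$, prescribe
$$e^*(A)=\{(1-4|x|^2,x,0):|x|\le1\},\qquad e^*(B)=\{(\tau,0,w):(\tau-1)^2+|w|^2=1\}.$$
The disk can be shrunk and moved far away in the connected complement of the sphere. Hence $e^*$ exists, with $A$ a disk and $B$ a sphere. There is one transverse crossing, so (B.2) holds.

We have $g_1<0$ on $\partial A$ and $g_1\ge0$ on $B$. Apply (B.1) to
$$(x,t)\mapsto x+(1-t)\theta+t\theta'$$
on $\partial A\times[0,1]$ and $B\times[0,1]$, whose dimensions are at most $k$. If the loss is small, then with probability greater than $1/2$, no boundary crossing occurs along this translation. The degrees at $\theta$ and $\theta'$ then agree. Fubini's theorem again gives (B.3).

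**Case 3: $k=n$ and $\ell\le2n+1$.** Write $\ell-1=a+b$ with $0\le a,b\le n$. Use the formula of Case 2 for $e^*(A)$, together with the disk
$$e^*(B)=\{(3|w|^2,0,w):|w|\le1\}.$$
Again (B.2) holds. We have $g_1(x)<g_1(y)$ on $\partial(A\times B)$, and the loss now controls the uniform error on $I$. For small loss, the degree is therefore defined for every $\theta$ and is independent of $\theta$. This proves (B.3).

### B.3 Construction of the traps

For $\delta>0$ and $0\le t\le1$, the map $tg+\delta e^*$ is obtained from $e^*$ by an increasing diffeomorphism in each coordinate. It is an embedding with the same crossings as $e^*$. Thus $e^\delta=g+\delta e^*$ satisfies $\lambda(e^\delta)=\pm1$.

Take a smooth function $\chi$ equal to one on all $A+\theta$ and zero on all $B+\theta$. Put $f=\pi(g-\tau\chi\mathbf u)$, with $\tau>0$ so small that $\|f-\pi g\|_I<r$. For small $\delta$,
$$e^\delta\in\mathcal S_\ell(f,2r)\subset\mathcal S_\ell(\pi g,3r).$$
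By (B.3), $\lambda=\pm1$ on the entire component of $\mathcal S_\ell(f,2r)$ containing $e^\delta$.

On the other hand, (B.2) gives $f_1\le-\tau$ on $A+\theta$ and $f_1\ge0$ on $B+\theta$. By (B.1), any $e$ with sufficiently small $\|\pi e-f\|_I$ has no crossing for a majority of $\theta$. Such an $e$ has $\lambda(e)=0$. The component of $e^\delta$ is therefore a trap, which proves part 1.

### B.4 Larger widths when $k=n$

Put $j=\ell-2n-1\ge1$. Take disjoint $n$-balls $A,B\subset\operatorname{int}I$, and map them into $\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^j$ by
$$x\mapsto(-|x|^2,x,0,0),\qquad y\mapsto(|y|^2,0,y,0),$$
in coordinates centered in each ball. Since $\ell>2n$, general position extends this to a smooth immersion $e^*$ of $I$ whose only double pair consists of the two centers. Put $f=\pi e^*$.

For small $r$, no member of $\mathcal S_\ell(f,r)$ has a crossing on $\partial(A\times B)$. For a family $(e_v)_{v\in S^j}$ in this set, the degree of $G_{e_v}(x,y)$ on $A\times B\times S^j$ at $\mathbf u$ is therefore a homotopy invariant. It vanishes on constant families.

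Let $\chi$ be smooth, equal to one near $A$ and zero near $B$. For $v=(v_1,v')\in S^j$, put
$$e_v=e^*+\delta\chi\cdot(v_1,0,0,v').$$
For small $\delta$, these are embeddings in $\mathcal S_\ell(f,r)$. The family has exactly one crossing, at $x=y=0$ and $v=(1,0)$, and it is transverse. So the family is not null-homotopic in $\mathcal S_\ell(f,r)$. It is null-homotopic in $\mathcal E_\ell$, since $j<\ell-n$. This proves part 2. ∎

## C Consequences for networks and widths

### C.1 Proof of Proposition 2.1

We first lift homotopies to parameters, using a flow argument in the spirit of Hwang (2025b). Let $\Theta_z$, $z\in[0,1]$, be a path of nondegenerate networks. Let $E_{z,t}\in\mathcal E_\ell$ be a homotopy starting at $e_{\Theta_z}$. We claim that, after padding, there is a homotopy $\Theta_{z,t}$ starting at $\Theta_z$ with $e_{\Theta_{z,t}}$ arbitrarily $C^1$-close to $E_{z,t}$.

Replace $E_{z,t}$ by $E_{z,0}+P_{z,t}-P_{z,0}$, where $P$ is a polynomial approximation of $E$. Extending the velocities through tubular neighborhoods gives compactly supported smooth fields $V_{z,t}$, continuous in $(z,t)$, whose flows carry $E_{z,0}$ to $E_{z,t}$.

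Put $g(s)=s-\log(1+e^s)$. Since $g$ is smooth and not a polynomial, its ridge functions span a dense subspace of $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Hence so do the vector fields
$$X(y)=g(a\cdot y+b)\,u,\qquad a\cdot u=1.$$
Using a partition of unity in $(z,t)$, approximate $V_{z,t}$ in $C^1$ on a large ball by a finite sum $\sum_ic_i(z,t)X_i$. The Euler splitting scheme approximates its flow in $C^1$, uniformly in $(z,t)$, by compositions of maps $\mathrm{id}+cX_i$ with small $c$. Switching these factors on one after another makes the approximation continuous in $t$.

Each factor is a network layer. Indeed, choose an orientation-preserving affine map $B$ whose first coordinate is $a\cdot y+b$ and whose linear part sends $u$ to $(1,0,\dots,0)$. Then
$$\mathrm{id}+cX=B^{-1}\circ(\sigma_{1+c},\sigma_1,\dots,\sigma_1)\circ B.$$
While all the new slopes equal one, the maps $B$ can be moved into place from the identity without changing the function. This proves the claim.

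Since $\mathcal E_\ell$ is connected, the claim shows that nondegenerate networks are dense in it. Hence every component of the open set $\mathcal S_\ell(f,r)$ contains one.

Now let two networks be joined by a path $c$ in $\mathcal S_\ell(f,r)$. At a common depth, the nondegenerate parameters form a connected space. Its fundamental group maps onto that of $\mathcal E_\ell$, because linear networks realize all injective linear maps. We can therefore join the two networks by a parameter path whose image is homotopic to $c$ with fixed endpoints. Lift this homotopy. The other three sides of the lifted square form a parameter path with loss below $r$. The converse follows from the continuity of $\Theta\mapsto e_\Theta$. ∎

### C.2 Proof of Corollary 3.3

At width $n$, a large sublevel set contains embeddings of both orientations and is disconnected. Hence $w^{1,p}_{\rm con}\ge\max\{n+1,m\}$.

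If $p<n$, Theorem 3.1 applies at width $W$. If $p\ge n$, then $W\ge2n+2$. The secant argument of Section A.1, with $Y=I$, then perturbs any polynomial path of maps into a path of embeddings. Applied to a constant path, this shows that each sublevel set is nonempty. Applied to an approximation of the segment between two of its members, it shows connectedness, because the set is open and the loss is convex. Thus $w^{1,p}_{\rm con}\le W$.

If all sublevel sets are nonempty and connected, there is no trap. For $p\notin\{2,\dots,n\}$ we have $k=\min\{\lfloor p\rfloor,n\}$, so Theorem 3.2(1) gives the remaining lower bounds. ∎
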